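# Conflict-Directed Backjumping and Look-Ahead: Shorter Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

A backtracking algorithm can save work by looking ahead before it branches or by looking back after it fails. Chen and van Beek (2001) proved that enough of the first replaces a bounded amount of the second: under the same variable ordering and static value ordering, backjumping limited to level $k$ visits every node that is visited when strong $k$-consistency is maintained. Their argument uses a theory of proof trees and six lemmas. We give a direct proof, whose core is one short minimal-counterexample argument. It covers every $k \geq 1$, finite domains, constraints of any arity, and searches for one, several, or all solutions. We also give a short proof of their theorem that chronological backtracking, under a suitable dynamic variable ordering, visits no more nodes than conflict-directed backjumping.

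## 1. Introduction

A constraint satisfaction problem (CSP) asks for values of finitely many variables that satisfy given constraints. Backtracking solves it by assigning one variable at a time. *Look-ahead* improves the search by choosing the next variable well and by enforcing local consistency. *Look-back* improves it by analyzing failures, as in conflict-directed backjumping (CBJ) (Prosser, 1993).

The two kinds of improvement overlap. Kondrak and van Beek (1997) show that, on binary CSPs, Gaschnig's (1978) backjumping visits every node that forward checking visits. Chen and van Beek (2001, Theorem 14) extend this to all arities and all levels of consistency. Under common orderings, the algorithm $\mathrm{BJ}_k$, which makes backjumps of level at most $k$, visits every node visited by the algorithm $\mathrm{MC}_k$, which maintains strong $k$-consistency. We take this to be their main theorem. Their other principal result (Theorem 4) says that some variable ordering lets chronological backtracking (BT) visit no more nodes than CBJ.

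In this paper, we reprove both theorems in full from the definitions. The original proof of the main theorem attaches a different induced CSP, with its own level of consistency, to each backjump. Most of its work goes into transferring facts between these CSPs. We instead fix one node at which $\mathrm{MC}_k$ branches, and use only the strongly $k$-consistent CSP computed there. That CSP can supply consistent values for any $k$ variables, requested one after another. A backjump of level at most $k$ over the node's branching variable would give a way to force a violated constraint with at most $k$ requests. So there is no such backjump.

The ingredients have a history. Kolaitis and Vardi (2000) view strong $k$-consistency as a strategy for answering requests. Atserias and Dalmau (2008) and Jeavons and Petke (2012) play such strategies against resolution derivations, and the connection between backjumping and resolution is well known (Baker, 1995; Mitchell, 2003). Our contribution is to play the strategy directly against the conflict sets, with the backjump level counting the remaining requests. None of these works is needed to check the proofs.

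## 2. Background

This section fixes notation and writes the backjumping algorithms in a form suited to induction. The notions are those of Chen and van Beek (2001).

### 2.1 Constraint Satisfaction Problems

**Definition 1 (CSP)** *A CSP $P$ has finitely many variables $x$, each with a finite domain $dom(x)$, and finitely many constraints $C$, each with a non-empty set of variables $vars(C)$ and a set of allowed assignments to them.*

A *tuple* $t$ assigns values from their domains to a set of variables $vars(t)$. We treat it as a set of pairs $x \leftarrow a$ and write $t[X]$ for its restriction to $X$. It *violates* $C$ if $vars(C) \subseteq vars(t)$ and $t[vars(C)]$ is not allowed. It is *consistent* if it violates no constraint. A *solution* is a consistent tuple on all the variables. A CSP is *empty* if some domain is empty or some constraint allows nothing.

### 2.2 Local Consistency

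**Definition 2 (strong $k$-consistency; see Freuder, 1978)** *A CSP is strongly $k$-consistent if every consistent tuple on fewer than $k$ variables extends consistently to any one further variable.*

*Enforcing* strong $k$-consistency means deleting values, tightening constraints and adding constraints, without losing a solution, until the CSP is empty or strongly $k$-consistent. In particular, a consistent tuple of the resulting CSP is a consistent tuple of the original one. How the enforcement is carried out will not matter.

### 2.3 Search Tree and Backtracking Algorithms

A *variable ordering* chooses an unassigned variable $x$ at each incomplete tuple $t$. The choice may depend on $t$, so dynamic orderings are included. The *search tree* has root $\emptyset$, and the children of $t$ are the tuples $t \cup \{x \leftarrow a\}$, listed according to a static ordering of $dom(x)$. Each algorithm below visits part of this tree in depth-first order. It either runs to exhaustion or stops once it has reported a prescribed number $q \geq 1$ of solutions. Algorithms being compared use the same stopping rule and value ordering.

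BT tries all the children of every consistent node it visits. CBJ also collects a *conflict set* for each variable, consisting of the earlier variables blamed for the failure of its values. When the values run out, CBJ jumps to the deepest variable in the set and passes on the rest of the set. If a solution has been found since the exhausted variable was chosen, CBJ steps back chronologically instead.

**Definition 3 (backjump level; Kondrak & van Beek, 1997)** *A backjump from $x$ has level 1 if every value of $x$ failed a consistency check. Otherwise its level is one more than the largest level of a backjump received by $x$.*

For $k \geq 1$, the algorithm $\mathrm{BJ}_k$ acts like CBJ, but carries out each backjump of level greater than $k$ as a chronological step. In the usual recursive style, $\mathrm{BJ}_k$ is the call SEARCH($\emptyset$) below, and CBJ is the same without the test $\ell \leq k$. A call visits its node and returns a pair $(N,\ell)$: a conflict set with its current values, and a level.

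```
SEARCH(t)
1  if t violates some constraint C, return (t[vars(C)], 0)
2  if t is a solution, report t and return (t, ∞)
3  x := the variable chosen at t
4  for each a in dom(x), in order:
5      (N_a, ℓ_a) := SEARCH(t ∪ {x ← a})
6      if N_a ⊆ t, return (N_a, ℓ_a)
7  N := t ∩ (union of all N_a);  ℓ := 1 + max of all ℓ_a
8  if ℓ ≤ k and no solution was reported during this call, return (N, ℓ)
9  return (t, ∞)
```

Any violated constraint may be used in line 1, and an empty maximum is 0. Line 8 starts a backjump, and line 6 carries it over a variable that is not in its conflict set. The pair $(t,\infty)$ represents a forced chronological step. Its exact conflict set and level are not needed. If the variable receiving it later runs out of values, that variable also has a level above $k$ or a solution below it, and so it too steps back chronologically.

We use three facts that can be read from the code.

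- **(a)** A pair $(N,\ell)$ returned by the call at $t$ has $N \subseteq t$.
- **(b)** A call returning $(N,\ell)$ at line 8 or 9 has received a pair $(N_a,\ell_a)$ for every $a \in dom(x)$. By (a), $N_a \subseteq N \cup \{x \leftarrow a\}$.
- **(c)** In $\mathrm{BJ}_k$, a pair returned at line 6 has level at most $k$. Larger levels originate only at lines 2 and 9, where the whole node is returned, and this fails the parent's test in line 6.

## 3. Variable Orderings and Backjumping

This section shows that a variable ordering can do the work of CBJ. The proof of the main theorem in Section 4 does not depend on it.

Chen and van Beek (2001, Lemmas 1–3) construct the ordering in three stages: for insoluble problems, for the first solution, and for all solutions. Their first stage is a form of the standard conversion of tree-like resolution refutations into search trees (Baker, 1995; Hwang, 2004; see Itsykson, Malova, Oparin, & Sokolov, 2014, Proposition 2.1). We use the same idea, stated so that one induction covers calls with and without solutions.

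For any tuple $s$, put $b(s)=1$ if $s$ is inconsistent or a solution. Otherwise put

$$b(s) = 1 + \min_{x \notin vars(s)} \sum_{a \in dom(x)} b(s \cup \{x \leftarrow a\}).$$

If BT always chooses a minimizing variable, it exhausts the subtree at $s$ in $b(s)$ nodes.

**Lemma 1** *If a call of CBJ visits $c$ nodes, counting those of its subcalls, and returns $(N,\ell)$, then $b(s) \leq c$ for every tuple $s \supseteq N$.*

**Proof** We use induction on $c$. If $s$ is inconsistent or a solution, then $b(s)=1 \leq c$. This covers lines 1 and 2. At line 6, a smaller call has returned the same pair, and the induction hypothesis applies.

At lines 8 and 9, we have $c = 1+\sum_a c_a$, where $c_a$ counts the nodes of the subcall for $x \leftarrow a$. If $s$ assigns a value $a$ to $x$, then $s \supseteq N_a$ by (b), so $b(s) \leq c_a$. If it does not, then $s \cup \{x \leftarrow a\} \supseteq N_a$ for every $a$, so $b(s) \leq 1+\sum_a c_a$. ∎

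**Theorem 2 (Chen & van Beek, 2001, Theorem 4)** *For every CSP and every variable ordering used by CBJ, some variable ordering makes BT visit at most as many nodes as CBJ. This holds for exhaustive search and for search that stops at the $q$th solution.*

**Proof** If CBJ runs to exhaustion, its root call returns $N=\emptyset$ by (a). Apply Lemma 1 with $s=\emptyset$.

Otherwise CBJ stops at a solution $\sigma$. Call the earlier siblings of the nodes on the path to $\sigma$ *side nodes*. The run of CBJ consists of this path and one completed call at each side node. Let BT copy the choices of CBJ on the path and choose a minimizing variable elsewhere. Up to $\sigma$, BT visits only the path and at most $b(t)$ nodes for each side node $t$. By (a) and Lemma 1 with $s=t$, this is no more than CBJ visits. BT stops no later than $\sigma$, since each earlier solution reported by CBJ extends a side node, and BT misses no such solution. ∎

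## 4. Maintained Consistency and Backjumping

This section proves the main theorem.

Chen and van Beek (2001) first characterize, by $k$-proof-trees, the tuples that enforcement removes. They then relate enforcement on different induced CSPs and at different levels (Lemmas 6–9), and apply these relations to backjumps (Lemmas 12 and 13).

The closest argument to ours is that of Jeavons and Petke (2012, Lemma 3), following Atserias and Dalmau (2008). They show by induction that no member of a strategy falsifies a clause in a derivation of bounded width. To apply their result here, one would encode the induced CSP as clauses, turn the backjump into a derivation, restrict the derivation by the current assignment, and bound its width. We adapt their induction so that these steps are unnecessary.

Section 4.1 defines $\mathrm{MC}_k$ and records what is known when it branches. Section 4.2 compares it with $\mathrm{BJ}_k$.

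### 4.1 The Algorithm $\mathrm{MC}_k$

**Definition 4 (induced CSP)** *For a consistent tuple $p$, the CSP $P|_p$ has the variables outside $vars(p)$, with their original domains. Each constraint $C$ with $vars(C) \not\subseteq vars(p)$ induces a constraint on $vars(C) - vars(p)$, which allows $u$ exactly when $C$ allows $(p \cup u)[vars(C)]$.*

$\mathrm{MC}_k$ rejects inconsistent nodes and reports solutions. At any other node $p$ that it visits, the root included, it enforces strong $k$-consistency on $P|_p$ and obtains a CSP $Q_p$. If $Q_p$ is empty, it rejects $p$. Otherwise it *expands* $p$: it visits those children of $p$ whose new value remains in its domain in $Q_p$.

The following lemma restates these definitions in terms of $P$.

**Lemma 3** *If $\mathrm{MC}_k$ expands $p$, there is a set $F$ of consistent tuples of $P$, with $p \in F$, that has the following property. For every $s \in F$ with $|s| < |p|+k$ and every variable $x$, some $a \in dom(x)$ gives $s \cup \{x \leftarrow a\} \in F$.*

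**Proof** Let $F$ consist of the tuples $p \cup u$, where $u$ is a consistent tuple of $Q_p$. Taking $u=\emptyset$ gives $p \in F$. Since $p$ is consistent in $P$ and $u$ is consistent in $P|_p$, Definition 4 shows that $p \cup u$ is consistent in $P$. If $s = p \cup u$ already assigns $x$, let $a$ be that value. Otherwise, since $|u|<k$, strong $k$-consistency of $Q_p$ supplies $a$. ∎

### 4.2 Comparing $\mathrm{BJ}_k$ with $\mathrm{MC}_k$

The core of the proof is that adding one assignment lets us pass to an earlier conflict set of lower level.

**Lemma 4** *If $\mathrm{MC}_k$ expands $p$, then no call of $\mathrm{BJ}_k$ returns a pair $(N,\ell)$ with $N \subseteq p$ and $\ell \leq k$.*

**Proof** Take $F$ from Lemma 3. Call a pair $(N,\ell)$ *bad* if some $s \in F$ satisfies

$$N \subseteq s \qquad\text{and}\qquad |s| + \ell \leq |p| + k .$$

A pair as in the statement is bad, with $s=p$. Suppose that a bad pair is ever returned. Consider the first such return, and let $s$ be its witness.

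The return is not at line 1, because $s$ is consistent. It is not at line 2 or 9, because $\ell$ is finite. It is not at line 6, which repeats an earlier pair. So it is at line 8, after the values of some variable $x$ have run out. Then $\ell \geq 1$, so $|s|<|p|+k$, and $F$ contains a tuple $s' = s \cup \{x \leftarrow a\}$. By (b) and line 7,

$$N_a \subseteq s' \qquad\text{and}\qquad |s'| + \ell_a \leq (|s|+1) + (\ell-1) \leq |p|+k .$$

Thus $(N_a,\ell_a)$ is bad and was returned earlier, a contradiction. ∎

**Theorem 5 (Chen & van Beek, 2001, Theorem 14)** *Let $k \geq 1$, and run $\mathrm{BJ}_k$ and $\mathrm{MC}_k$ on any CSP with the same variable and value orderings. Every node visited by $\mathrm{MC}_k$ is visited by $\mathrm{BJ}_k$. This holds for exhaustive search and for search that stops at the $q$th solution.*

**Proof** Consider exhaustive search first, and use induction on depth. Both algorithms visit the root. If $\mathrm{MC}_k$ visits a child of $p$, then it expands $p$, and by induction $\mathrm{BJ}_k$ visits $p$. Since $p$ is consistent and is not a solution, the call at $p$ enters its loop. By (c) and Lemma 4, it cannot return at line 6. Hence it visits every child of $p$.

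Enforcement loses no solution, so the exhaustive run of $\mathrm{MC}_k$ visits every solution, and therefore so does that of $\mathrm{BJ}_k$. Both runs follow the same depth-first order. Stopping at the $q$th solution, if there is one, cuts them at the same node and preserves the inclusion. ∎

The bound on the level cannot be raised, as a small version of the pigeon-hole example of Chen and van Beek (2001, Example 5) shows.

**Example 1** *Take the static ordering $w, y_1, \ldots, y_{k+1}$. The variable $w$ has domain $\{1,2\}$ and a unary constraint allowing both values. The $y_i$ have domain $\{1,\ldots,k\}$ and binary constraints $y_i \neq y_j$ for $i \neq j$. This CSP is already strongly $k$-consistent, so $\mathrm{MC}_k$ visits both children of the root. In $\mathrm{BJ}_{k+1}$, the call at $\{w \leftarrow 1\}$ finds no solution, meets no level above $k+1$, and never blames $w$. It returns $N=\emptyset$, so $\{w \leftarrow 2\}$ is skipped.*

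## 5. Conclusion

We have given short proofs of the two comparison theorems of Chen and van Beek (2001). Both rest on the inclusion $N_a \subseteq N \cup \{x \leftarrow a\}$ between a conflict set and those from which it was formed. Applying it to every value $a$ gives the variable ordering under which BT matches CBJ. Applying it to the one value supplied by strong $k$-consistency shows that, under common orderings, $\mathrm{BJ}_k$ skips no node that $\mathrm{MC}_k$ visits. The second argument needs no proof trees, no description of what enforcement removes, and no comparison between different induced CSPs or levels of consistency.
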